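\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Conf}{Conf}

\begin{document}

\title{A Liv\v{s}ic Theorem for Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterize hyperuniform functionals of stationary determinantal point processes on $\R^d$. The kernel is Hermitian, and is either a convolution kernel or real-analytic and translation invariant up to a gauge; no rate of decay is assumed. Suppose that the cost of adding a particle converges in mean square to a limit that is finitary or, for analytic kernels, merely quasilocal. We prove that the variance has the order of the volume whenever this limit is not constant. Consequently, a local functional of at most exponential growth is hyperuniform if and only if it is the sum of a constant, a local coboundary and, for projection kernels only, an additive functional. For analytic kernels and bounded integrable $f$, the multiplicative functional $\prod(1+f(x))$, if its mean is nonzero, has a spectral density that is positive exactly on the additive semigroup generated by $\{\hat f\neq0\}$.
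\end{abstract}

\maketitle

\section{Introduction and statement of the main result}

\subsection{Stationary determinantal point processes}
Let $K$ be a nonzero continuous kernel that defines an operator $0\le K\le1$ on $L_2(\R^d)$. For tuples $S,T$ of equal length, write $K(S,T)$ for the matrix $(K(s_i,t_j))$. By \cite{Macchi,Soshnikov,ST}, there is a unique probability measure $\PP$ on the space $\Conf(\R^d)$ of locally finite configurations whose correlation functions are $\det K(S,S)$. Throughout the paper, $K$ is of at least one of the following two types.
\begin{itemize}
\item[(C)] $K(x,y)=(2\pi)^{-d}\int e^{i\xi\cdot(x-y)}k(\xi)\,d\xi$, where $0\le k\le1$ and $k\in L_1$.
\item[(A)] $K$ is real-analytic on $\R^d\times\R^d$, and for every $t\in\R^d$ there is a Borel function $c_t$ with $|c_t|=1$ such that
\begin{equation}\label{gauge}
K(x+t,y+t)=c_t(x)K(x,y)\overline{c_t(y)}.
\end{equation}
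\end{itemize}
In case (C), identity \eqref{gauge} holds with $c_t=1$. So $\PP$ is always translation invariant, with intensity $\varrho=K(0,0)>0$. The sine kernel and all Fourier projections onto bounded sets are of both types. The Ginibre kernel is of type (A).

The reduced Palm measure $\PP^x$ is the translate of $\PP^0$ by $x$, and
\[
\E\sum_{x\in X}g(x,X\setminus x)=\varrho\int\E^xg(x,X)\,dx .
\]
It is determinantal with kernel $K-\varrho^{-1}K(\cdot,x)K(x,\cdot)$, see \cite{ST}. By Hadamard's inequality, the $m$-point correlation functions of $\PP$ and of $\PP^x$ are at most $\varrho^m$.

We write $Q_r=[-r,r]^d$, and $(W_n)$ is any sequence of coordinate cubes with volumes $|W_n|\to\infty$. A functional is \emph{local} if it depends only on the configuration in some cube. Finite configurations carry the measure $dS$, equal to $ds_1\cdots ds_m/m!$ on $m$-point sets. Functionals may be complex, and $\Var F=\E|F-\E F|^2$. Additive and multiplicative functionals are denoted by
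\[
N_h(X)=\sum_{x\in X}h(x),\qquad \Psi_u(X)=\prod_{x\in X}u(x).
\]
The formula for the two-point function gives
\begin{equation}\label{sigma}
\lim_{n\to\infty}\frac1{|W_n|}\Var\sum_{x\in X\cap W_n}e^{i\lambda\cdot x}=\sigma(\lambda):=\varrho-\int\cos(\lambda\cdot y)|K(0,y)|^2dy .
\end{equation}
Since $|Q_r|\sigma(0)=\tr 1_{Q_r}(K-K^2)1_{Q_r}$, we have $\sigma(\lambda)=0$ exactly when $\lambda=0$ and $K$ is a projection. For a projection the number of particles is thus \emph{hyperuniform}: its variance is $o(|W_n|)$.

Which other functionals are hyperuniform? Bufetov \cite{Bufetov} bounds the correlations of multiplicative functionals from above, observes that the resulting rate agrees with the rate for additive functionals, and asks for lower bounds. Upper bounds cannot decide whether the correlations integrate to zero, as they do for additive functionals.

The same difficulty arises in central limit theorems for nonlinear statistics of determinantal processes. In the general theorems of \cite{BYY,PDL}, a lower bound for the variance is a hypothesis. Bj\"orklund \cite{Bjorklund} and Frommer and Hanke \cite{FH} recently showed that hyperuniformity of projection processes does not pass to statistics of pairs of particles. We show that, within a wide class of functionals, the number of particles is the only nontrivial source of hyperuniformity.

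\subsection{A general theorem on the growth of variance}
Set $D_xH(X)=H(X\cup x)-H(X)$. Fix a frequency $\lambda\in\R^d$; the main case is $\lambda=0$. For a Borel function $\Delta$ on $\Conf(\R^d)$ put
\[
\Delta_x(X)=e^{i\lambda\cdot x}\Delta(X-x).
\]
A sequence of local functionals $H_n\in L_2(\PP)$ \emph{has cost} $\Delta$ if $\Delta\in L_2(\PP^0)$ and
\begin{equation}\label{cost}
\int_{\R^d}\E^x\bigl|D_xH_n-1_{W_n}(x)\Delta_x\bigr|^2dx=o(|W_n|).
\end{equation}
This is a mean square form of the stabilization of the add-one cost introduced by Penrose and Yukich \cite{PY}. We use one of two regularity conditions on $\Delta$. Neither involves a rate.

We call $\Delta$ \emph{quasilocal} if for every $\varepsilon>0$ there is a local functional $G$ such that $\PP^y(|\Delta-G|>\varepsilon)<\varepsilon$ for all sufficiently large $|y|$.

Next, let $H$ be a Borel function on finite configurations with $H(S+t)=e^{i\lambda\cdot t}H(S)$. A finite set $Y\subset Q_R\setminus Q_r$ is a \emph{shield} if, for each finite $S\subset Q_r$, the difference
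\[
H(S\cup Y\cup Z)-H(Y\cup Z)
\]
is the same for all finite $Z\subset\R^d\setminus Q_R$. Suppose that there are Borel sets $\mathscr S_{r,R}$ of shields such that, for every $r$, the probability of the event $X\cap(Q_R\setminus Q_r)\in\mathscr S_{r,R}$ tends to $1$ as $R\to\infty$, under $\PP$ and under each $\PP^x$. We then call \emph{finitary} both $H$ and the function
\[
\Delta(X)=\lim_{R\to\infty}D_0H(X\cap Q_R),
\]
which is set to zero where the limit does not exist. We shall see that a finitary $\Delta$ is quasilocal.

\begin{theorem}\label{main}
Let $(H_n)$ have cost $\Delta$. Assume that $\Delta$ is finitary, or that $K$ is of type \textup{(A)} and $\Delta$ is quasilocal.
\begin{enumerate}
\item If $\Delta$ is not $\PP^0$-almost surely constant, then
\[
0<\liminf_{n\to\infty}\frac{\Var H_n}{|W_n|}\le\limsup_{n\to\infty}\frac{\Var H_n}{|W_n|}\le\varrho\,\E^0|\Delta|^2 .
\]
\item If $\Delta=a$ holds $\PP^0$-almost surely, then $\Var H_n/|W_n|\to|a|^2\sigma(\lambda)$.
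\end{enumerate}
Thus $\Var H_n=o(|W_n|)$ if and only if either $\Delta=0$, or $\Delta$ is constant, $\lambda=0$ and $K$ is a projection.
\end{theorem}

For Poisson and binomial processes, positivity of the variance under a nondegenerate add-one cost goes back to \cite{PY}; for a class of Gibbs processes see \cite{XY}. Those arguments rest on independence or conditional independence of distant regions, which is not available here.

The next corollary reduces nondegeneracy to a deterministic check. We write $\Var H_n\asymp|W_n|$ when the ratio has a positive lower limit and a finite upper limit.

\begin{corollary}\label{cor-fin}
Let $H$ be translation invariant and finitary. Assume that $H_n=H(X\cap W_n)$ lies in $L_2(\PP)$ and that $\sup_{n,x}\E^x|D_xH_n|^p<\infty$ for some $p>2$. Then $\Var H_n\asymp|W_n|$, unless there is a constant $a$ such that
\[
H(S\cup Y)=H(Y)+a\,\#S
\]
for all $r<R$, almost all $Y\in\mathscr S_{r,R}$ and almost all finite $S\subset Q_r$.
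\end{corollary}

\begin{corollary}\label{cor-ex}
Let $q$ be a bounded Borel function on $(0,\infty)$ that is not almost everywhere constant. For every kernel of type \textup{(C)} or \textup{(A)}, the following statistics have variance of order $|W_n|$:
\begin{enumerate}
\item the number of particles in $W_n$ retained by a deterministic translation invariant thinning rule of finite range, unless the rule almost surely retains all particles or almost surely retains none;
\item the sum of $q$ over the nearest neighbour distances in $X\cap W_n$;
\item for $d=1$, the sum of $q$ over the spacings of $X\cap W_n$.
\end{enumerate}
\end{corollary}

\subsection{Local functionals and the cohomological equation}
Let $\mathscr L$ be the space of Borel functionals $F$ that, for some $r$ and $C$, depend only on $X\cap Q_r$ and satisfy $|F(X)|\le C^{1+\#(X\cap Q_r)}$. Let $e_1,\dots,e_d$ be the standard basis of $\R^d$. A \emph{local coboundary} is a sum $F_1+\dots+F_d$, where $F_i\in\mathscr L$ and there are $G_i\in\mathscr L$ with
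\[
\int_0^\tau F_i(X-se_i)\,ds=G_i(X-\tau e_i)-G_i(X)\qquad\text{for all }\tau\text{ and }X.
\]
Write $I_WF=\int_WF(X-t)\,dt$.

\begin{theorem}\label{livsic}
Let $K$ be of type \textup{(C)} or \textup{(A)} and let $F\in\mathscr L$. The following statements are equivalent.
\begin{enumerate}
\item $\liminf\Var(I_{W_n}F)/|W_n|=0$.
\item There is a constant $a$, equal to zero if $K$ is not a projection, such that for almost every finite configuration $S$
\[
\int_{\R^d}\bigl(F(S-t)-F(\varnothing)\bigr)\,dt=a\,\#S .
\]
\item Almost surely, $F$ is the sum of a constant, a local coboundary and an additive functional $N_h$, where $h$ is bounded and compactly supported, and $h=0$ if $K$ is not a projection.
\end{enumerate}
If they fail, then $\Var I_{W_n}F\asymp|W_n|$. If they hold, then
\begin{equation}\label{surface}
\Var\bigl(I_{W_n}F-a\,\#(X\cap W_n)\bigr)=O(|W_n|^{1-1/d}).
\end{equation}
\end{theorem}

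In particular, all projection kernels of these types on $\R^d$ have the same hyperuniform functionals in $\mathscr L$.

Theorem \ref{livsic} is an analogue of the theorem of Liv\v{s}ic \cite{Livsic} and of the criterion for zero variance in hyperbolic dynamics \cite{PP}. The orbits of finite configurations, which are homoclinic to the empty configuration, replace the periodic orbits. The additive term is absent from the classical statement. The usual passage from zero variance to a coboundary \cite{Leonov} needs correlations that are integrable against $|t|\,dt$, and the quadratic decay of \cite{Bufetov} just fails to give this. For processes with fast decay of correlations, the alternative between volume order and at most surface order appears in \cite{BYY}.

For the sine process, $\Var\#(X\cap[0,T])\sim\pi^{-2}\log T$, see \cite{Soshnikov}. Theorem \ref{livsic} therefore leaves three possibilities.

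\begin{corollary}\label{cor-sine}
For the sine process and $F\in\mathscr L$, the variance of $I_{[0,T]}F$ is of order $T$, or is asymptotic to a positive multiple of $\log T$, or is bounded. It is bounded exactly when $F$ is almost surely a constant plus a local coboundary.
\end{corollary}

\subsection{Spectral densities of multiplicative functionals}
Put $\hat f(\xi)=\int e^{-i\xi\cdot t}f(t)\,dt$. We normalize the spectral density $s_f$ of $\Psi_{1+f}$ by
\begin{equation}\label{spec}
\Var\int w(t)\Psi_{1+f}(X-t)\,dt=(2\pi)^{-d}\int|\hat w(\xi)|^2s_f(\xi)\,d\xi,\qquad w\in L_1\cap L_2 .
\end{equation}

\begin{theorem}\label{mult}
Let $K$ be of type \textup{(A)}, let $f\in L_1\cap L_\infty$, and assume that $\E\Psi_{1+f}\ne0$. Then $\Psi_{1+f}$ has a bounded continuous spectral density $s_f$, and $\{s_f>0\}$ is the additive semigroup generated by $\{\hat f\neq0\}$.

In particular, if $f$ is real and nonzero, then $s_f>0$ everywhere. If $d=1$, then $s_f(0)=0$ if and only if $\hat f$ vanishes on $(-\infty,0)$ or on $(0,\infty)$.
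\end{theorem}

The assumptions cover the processes and functions of \cite[Corollaries 1 and 2]{Bufetov}. Theorem \ref{mult} addresses the question on lower bounds raised there on the Fourier side: it identifies all frequencies at which the correlations cancel.

\subsection{Outline of the proof of Theorem \ref{main}}
The upper bounds come from a Poincar\'e inequality. Its discrete counterpart is the spectral gap of the basis exchange walk \cite{ALOV}; we give a direct proof in Section \ref{sec-aux}.

\begin{lemma}\label{poincare}
Every local $F\in L_2(\PP)$ satisfies $\Var F\le\varrho\int\E^x|D_xF|^2dx$.
\end{lemma}

For the lower bound we use the description of a determinantal measure as the diagonal of a fermionic density operator \cite{Macchi,Lytvynov,Gottlieb}. The off-diagonal entries of this operator give complex measures $\nu_{xy}$, which describe the jump of one particle between $x$ and $y$ while the others stay in place.

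\begin{lemma}\label{nu}
There are complex measures $\nu_{xy}$ on $\Conf(\R^d)$, continuous in $(x,y)$ in total variation, such that $\nu_{xx}=\varrho\,\PP^x$ and
\begin{gather}
\int|G|\,d|\nu_{xy}|\le\varrho\min\bigl(\|G\|_{L_2(\PP^x)},\|G\|_{L_2(\PP^y)}\bigr),\label{cs}\\
\nu_{x+t,y+t}(E+t)=c_t(x)\overline{c_t(y)}\,\nu_{xy}(E).\label{nucov}
\end{gather}
\end{lemma}

The measures are constructed explicitly in Section \ref{sec-nu}. The central estimate is the following one, and it needs no regularity of the cost.

\begin{proposition}\label{lower}
Let $(H_n)$ have cost $\Delta$ and let $\Lambda=Q_r$. Let $\varphi,\psi\in L_2(\Lambda)$ have norm at most $1/2$, and let $0\le u\le1/2$ on $\Lambda$ and $u=1$ outside $\Lambda$. Set
\[
J=\iint\overline{\varphi(x)}\psi(y)\int\Psi_u\cdot(\Delta_y-\Delta_x)\,d\nu_{xy}\,dx\,dy .
\]
Then $\liminf\Var H_n/|W_n|\ge c|J|^2$, where $c>0$ depends only on $\varrho$ and $|\Lambda|$. If this lower limit is zero, then
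\begin{equation}\label{conserve}
(\Delta_y-\Delta_x)\,\nu_{xy}=0\qquad\text{for almost all }(x,y).
\end{equation}
\end{proposition}

The proof, in Section \ref{sec-unc}, applies the uncertainty inequality to $H_n$ and a sum of operators that move one particle. Bounding fluctuations from below by a commutator is a familiar device in quantum statistical mechanics, see \cite{GVV,PS}. The variance of the conjugate operator is controlled by an estimate for Fredholm determinants of the kind proved in \cite{Bufetov}. In this way an upper bound on correlations produces a lower bound.

\begin{proposition}\label{const}
Under the assumptions of Theorem \ref{main}, relation \eqref{conserve} implies that $\Delta$ is $\PP^0$-almost surely constant.
\end{proposition}

This is proved in Section \ref{sec-const}. Propositions \ref{lower} and \ref{const} give the lower bound in part (1) of Theorem \ref{main}. The upper bound follows from Lemma \ref{poincare} and \eqref{cost}. If $\Delta=a$, then Lemma \ref{poincare} and \eqref{cost} show that $H_n-a\sum_{x\in X\cap W_n}e^{i\lambda\cdot x}$ has variance $o(|W_n|)$, and part (2) follows from \eqref{sigma}.

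\section{The density operator and proof of Lemma \ref{nu}}\label{sec-nu}

\subsection{Local densities}
Let $V$ be a closed cube and $K_V=1_VK1_V$. This operator is trace class, and $\|K_V\|<1$. Indeed, otherwise $Kg=g$ for some nonzero $g$ supported in $V$. In case (C), the analytic function $\hat g$ would vanish almost everywhere on $\{k<1\}$, a set of positive measure. In case (A), the function $g=Kg$ would be analytic with compact support. Both are impossible.

The operator $L_V=K_V+K_V(1-K_V)^{-1}K_V$ has a continuous kernel on $V\times V$, and the kernel $L_V-K$ is positive semidefinite. Put
\[
\Xi_V(S,T)=\det(1-K_V)\det L_V(S,T).
\]
The law of $X\cap V$ is $\Xi_V(S,S)\,dS$, see \cite{Macchi,ST}. We have
\begin{equation}\label{positive}
\begin{gathered}
\Xi_V(S,S)>0\ \text{ for almost every }S;\\
\text{in case (C), for every tuple }S\text{ of distinct points.}
\end{gathered}
\end{equation}
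To see this, note that $\det L_V(S,S)\ge\det K(S,S)$. In case (C) the latter is positive, since a nontrivial exponential sum cannot vanish on a set of positive measure. In case (A) it is an analytic function of the $m$ points of $S$. It does not vanish identically, since otherwise $X$ would have fewer than $m$ particles, whereas $\varrho>0$.

\subsection{The Fock space}
Let $\mathscr F_V$ be the orthogonal sum over $m\ge0$ of the spaces of antisymmetric functions in $L_2(V^m,dS)$. Functions of configurations act on $\mathscr F_V$ by multiplication. For a bounded operator $U$ on $L_2(V)$ let $\Gamma(U)=\bigoplus_m\wedge^mU$. Thus $\Gamma(u)=\Psi_u$ for a function $u$, and $\Gamma(U)$ is a contraction whenever $U$ is. The annihilation operator
\[
(\mathsf a(\varphi)\xi)(Z)=\int\overline{\varphi(x)}\,\xi(xZ)\,dx
\]
has norm $\|\varphi\|$; here $xZ$ is the tuple $Z$ preceded by $x$. Expansion of exterior products gives
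\begin{equation}\label{rankone}
\mathsf a(\psi)^*\,\Psi_u\,\mathsf a(\varphi)=\Gamma\bigl(u+\langle\cdot,\varphi\rangle\psi\bigr)-\Gamma(u).
\end{equation}

The function $\Xi_V$ is the kernel of the positive operator $\det(1-K_V)\Gamma(L_V)$, which has trace one and which we also denote by $\Xi_V$. Set $\omega(A)=\tr\Xi_VA$. Then $\omega(F)=\E F$ for bounded functions $F$ of $X\cap V$, and
\begin{equation}\label{gauss}
\omega(\Gamma(U))=\det(1-K_V)\det(1+L_VU)=\det\bigl(1+K_V(U-1)\bigr).
\end{equation}

For $x,y\in V$ define a measure on configurations in $V$ by
\begin{equation}\label{nudef}
\nu^V_{xy}(dZ)=\Xi_V(xZ,yZ)\,dZ .
\end{equation}
Its density is at most $(\sup|L_V|)^{1+\#Z}$ in absolute value, so it depends continuously on $(x,y)$. Mercer's expansion of $\Xi_V$ shows that, for bounded functions $F_1,F_2,G$,
\begin{multline}\label{trace}
\omega\bigl(F_1\,\mathsf a(\psi)^*G\,\mathsf a(\varphi)F_2\bigr)\\
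=\iint\overline{\varphi(x)}\psi(y)\int F_1(Z\cup y)G(Z)F_2(Z\cup x)\,\nu^V_{xy}(dZ)\,dx\,dy .
\end{multline}

\subsection{Proof of Lemma \ref{nu}}
In \eqref{trace} take $F_1=F_2=1$ and $G=\Psi_u$, where $0\le u\le1$ and $\varphi,\psi,1-u$ are supported in $V$. By \eqref{rankone} and \eqref{gauss}, the result does not change when $V$ is enlarged. Multiplicative functionals determine finite complex measures, so the measures $\nu^V_{xy}$ are consistent in $V$. The choice $u=1$ shows that their total mass is $K(x,y)$.

Let $\mathscr H$ be the Hilbert space with reproducing kernel $K$, and let $K_y=K(\cdot,y)$, so that $\langle K_y,K_x\rangle=K(x,y)$. For finite sums $\xi=\sum\alpha_jK_{y_j}$ and $\eta=\sum\beta_iK_{x_i}$ put
\[
\nu^V(\xi,\eta)=\sum_{i,j}\alpha_j\overline{\beta_i}\,\nu^V_{x_iy_j}.
\]
The kernel $\Xi_V$ is positive semidefinite, so $\nu^V(\xi,\xi)$ is a positive measure of mass $\|\xi\|^2$. By Kolmogorov's theorem and polarization, the measures $\nu^V(\xi,\eta)$ are the marginals of a measure $\nu(\xi,\eta)$ on $\Conf(\R^d)$. The Cauchy--Schwarz inequality gives
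\begin{equation}\label{sesq}
\int|G|\,d|\nu(\xi,\eta)|\le\|\eta\|\Bigl(\int|G|^2d\nu(\xi,\xi)\Bigr)^{1/2},
\end{equation}
and likewise with $\xi$ and $\eta$ interchanged. In particular, $\nu$ extends to a bounded sesquilinear map from $\mathscr H\times\mathscr H$ to the Banach space of measures.

Set $\nu_{xy}=\nu(K_y,K_x)$. Continuity follows from that of $x\mapsto K_x$. By \eqref{gauge}, we have $L_{V+t}(x+t,y+t)=c_t(x)L_V(x,y)\overline{c_t(y)}$, which gives \eqref{nucov}. Formula \eqref{nudef} gives $\nu_{xx}=\varrho\,\PP^x$ for almost all $x$, and \eqref{nucov} extends this to all $x$. Now \eqref{cs} is a special case of \eqref{sesq}. $\blacksquare$

\section{The uncertainty inequality and proof of Proposition \ref{lower}}\label{sec-unc}

We need the following variant of \cite[Theorem 1]{Bufetov}, in which functions are replaced by operators with disjoint supports. It is proved in Section \ref{sec-aux}.

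\begin{lemma}\label{det}
Let $\Lambda,\Lambda'$ be cubes of the same volume with disjoint interiors. Let $B=1_\Lambda B1_\Lambda$ and $B'=1_{\Lambda'}B'1_{\Lambda'}$ be operators of norm at most $b$. Then
\[
\bigl|\det(1+K(B+B'))-\det(1+KB)\det(1+KB')\bigr|\le C\|1_\Lambda K1_{\Lambda'}\|_{HS}^2 ,
\]
where the determinants are taken in $L_2(\Lambda\cup\Lambda')$ and $C$ depends only on $b$ and $\varrho|\Lambda|$.
\end{lemma}

\subsection{The conjugate operator}
Let $\mathcal T_n$ be the set of $t\in2r\mathbb Z^d$ with $\Lambda+t\subset W_n$, so that $\#\mathcal T_n\sim|W_n|/|\Lambda|$. Put
\[
\varphi_t(x+t)=c_t(x)\varphi(x),\qquad\psi_t(x+t)=c_t(x)\psi(x),\qquad u_t(x+t)=u(x).
\]
Choose a cube $V\supset W_n$ such that $H_n$ depends only on $X\cap V$. On $\mathscr F_V$ define
\[
A_t=\mathsf a(\psi_t)^*\,\Psi_{u_t}\,\mathsf a(\varphi_t),\qquad A=\sum_{t\in\mathcal T_n}e^{-i\lambda\cdot t}\bigl(A_t-\omega(A_t)\bigr).
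\]
By \eqref{rankone}, each of $A_t$ and $A_t^*$ is a difference of two operators $\Gamma(1+B)$, with $B$ supported in $\Lambda+t$ and $\|B\|\le2$. For disjoint supports we have $\Gamma(1+B)\Gamma(1+B')=\Gamma(1+B+B')$. Hence \eqref{gauss} and Lemma \ref{det} give, for $s\ne t$,
\[
|\omega(A_s^*A_t)-\omega(A_s^*)\omega(A_t)|\le C\|1_{\Lambda+s}K1_{\Lambda+t}\|^2_{HS},
\]
and the same bound holds for $A_sA_t^*$. Moreover $\|A_t\|\le1$ and
\[
\sum_t\|1_{\Lambda+s}K1_{\Lambda+t}\|_{HS}^2\le\tr1_{\Lambda+s}K^21_{\Lambda+s}\le\varrho|\Lambda| .
\]
Consequently, with $C$ depending only on $\varrho|\Lambda|$,
\begin{equation}\label{varA}
\omega(A^*A)+\omega(AA^*)\le C\,\#\mathcal T_n .
\end{equation}

\subsection{The commutator}
Let $H$ be a bounded function of $X\cap V$. Subtracting $\E H$ from $H$ does not change $HA-AH$. The Cauchy--Schwarz inequality for the state $\omega$ therefore gives
\[
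|\omega(HA-AH)|\le(\Var H)^{1/2}\bigl(\omega(A^*A)^{1/2}+\omega(AA^*)^{1/2}\bigr).
\]
We compute the left side by \eqref{trace}, using $H(Z\cup y)-H(Z\cup x)=D_yH(Z)-D_xH(Z)$. With \eqref{varA} we obtain
\begin{multline}\label{uncert}
\Bigl|\sum_{t\in\mathcal T_n}e^{-i\lambda\cdot t}\iint\overline{\varphi_t(x)}\psi_t(y)\int\Psi_{u_t}\cdot(D_yH-D_xH)\,d\nu_{xy}\,dx\,dy\Bigr|^2\\
\le C\,\#\mathcal T_n\,\Var H .
\end{multline}
Both sides are continuous in $H\in L_2(\PP)$. For the left side this follows from \eqref{cs}, because with $N=\#(X\cap(\Lambda+t))$ we have
\[
\varrho\int_{\Lambda+t}\E^x\bigl|\Psi_{u_t}(X)H(X\cup x)\bigr|^2dx\le\E\bigl(N4^{1-N}|H|^2\bigr)\le\E|H|^2 .
\]
So \eqref{uncert} holds for $H=H_n$.

Now replace $D_xH_n$ and $D_yH_n$ in the sum by $\Delta_x$ and $\Delta_y$. By \eqref{cs}, the sum changes by at most a constant times
\[
\sum_{t\in\mathcal T_n}\Bigl(\int_{\Lambda+t}\E^x|D_xH_n-\Delta_x|^2dx\Bigr)^{1/2},
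\]
which is $o(|W_n|)$ by \eqref{cost} and the Cauchy--Schwarz inequality. After the replacement every summand equals $J$, by \eqref{nucov} and the identity $\Delta_{x+t}(X+t)=e^{i\lambda\cdot t}\Delta_x(X)$. Hence
\[
\bigl|J\,\#\mathcal T_n+o(|W_n|)\bigr|^2\le C\,\#\mathcal T_n\,\Var H_n ,
\]
which is the required lower bound.

Suppose that the lower limit is zero, so that $J=0$ for all $\Lambda,\varphi,\psi,u$. Restrict $u$ to functions taking rational values in $[0,1/2]$ on the cells of a dyadic partition of $\Lambda$. This family is countable, so for almost all $(x,y)\in\Lambda^2$ the finite measure $(\Delta_y-\Delta_x)\nu_{xy}$ annihilates all the corresponding $\Psi_u$. The generating functions of the numbers of particles in the cells, taken with respect to this measure, then vanish identically. So the measure vanishes on all events determined by $X\cap\Lambda$. Letting $\Lambda$ increase to $\R^d$ gives \eqref{conserve}. $\blacksquare$

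\section{Proof of Proposition \ref{const}}\label{sec-const}

\subsection{Two lemmas}

\begin{lemma}\label{mix}
Let $V$ be a cube. As $|y|\to\infty$, the law of $(X\cap V,(X-y)\cap V)$ under $\PP^0$ converges in total variation to the product of the laws of $X\cap V$ under $\PP^0$ and under $\PP$. In particular, $\PP^y\to\PP$ in total variation on every cube.
\end{lemma}

\begin{proof}
We have $\min_{|c|=1}\|K_y-cK_{y'}\|^2=2\varrho-2|K(0,y-y')|$, so $|K(0,\cdot)|$ is uniformly continuous. It is square integrable, and hence tends to zero at infinity. The joint correlation functions of the pair therefore converge pointwise to those of the product. Since those of order $m$ are bounded by $\varrho^m$, the inclusion--exclusion formula gives convergence of the densities in $L_1$.
\end{proof}

If $\Delta$ is finitary and $X\cap(Q_R\setminus Q_r)$ is a shield, then
\begin{equation}\label{shield}
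\Delta_x(X)=D_xH(X\cap Q_R)\qquad\text{for all }x\in Q_r .
\end{equation}
Together with Lemma \ref{mix}, this shows that a finitary $\Delta$ is quasilocal.

The next lemma is related to the tolerance of the Ginibre process \cite{GP} and to the equivalence of Palm measures for integrable kernels \cite{BufetovQS}.

\begin{lemma}\label{analytic}
If $K$ is of type \textup{(A)}, then $\PP^x\ll|\nu_{xy}|\ll\PP^y$ for almost all $(x,y)$.
\end{lemma}

\begin{proof}
The second relation follows from \eqref{cs}. For the first, take a dense sequence $(x_j)_{j\ge1}$ and put $\mu=\sum2^{-j}\PP^{x_j}$. By continuity and \eqref{cs}, all $\nu_{xy}$ are absolutely continuous with respect to $\mu$.

The map $x\mapsto K_x\in\mathscr H$ is real-analytic, because locally uniformly in $x$
\[
\|\partial_x^\alpha K_x\|^2=\partial_x^\alpha\partial_y^\alpha K(x,y)\big|_{y=x}\le C^{1+|\alpha|}\alpha!^2 .
\]
Since $\nu$ is a bounded sesquilinear map, $(x,y)\mapsto d\nu_{xy}/d\mu$ is real-analytic with values in $L_1(\mu)$. A power series that converges absolutely in $L_1(\mu)$ on a closed polydisc converges absolutely there for $\mu$-almost every $X$. Covering $\R^{2d}$ by countably many such polydiscs, we get a jointly measurable version $p(x,y;X)$ of the density that is real-analytic in $(x,y)$ for $\mu$-almost every $X$.

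We have $\sum2^{-j}p(x_j,x_j;X)=\varrho$ almost everywhere. So $p(\cdot,\cdot;X)$ is not identically zero, and its zero set has Lebesgue measure zero. By Fubini's theorem, $|\nu_{xy}|$ is equivalent to $\mu$ for almost all $(x,y)$. Since $\PP^x\ll\mu$, the lemma follows.
\end{proof}

\subsection{The cost does not depend on the position of the particle}
We claim that \eqref{conserve} implies
\begin{equation}\label{inv}
\Delta_x=\Delta_y\quad\PP^x\text{-almost surely, for almost all }(x,y).
\end{equation}
For kernels of type (A) this is immediate from Lemma \ref{analytic}.

Let $K$ be of type (C) and let $\Delta$ be finitary. Fix $r<R$ and put $V=Q_R$. By \eqref{conserve}, \eqref{nudef} and \eqref{shield},
\begin{equation}\label{move}
\bigl(H(Z\cup y)-H(Z\cup x)\bigr)\,\Xi_V(xZ,yZ)=0
\end{equation}
for almost all $x,y\in Q_r$ and almost all $Z\subset V$ with $Z\setminus Q_r\in\mathscr S_{r,R}$.

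Fix a shield $Y$ for which \eqref{move} holds for almost all $x,y$ and almost all $Z$ with $Z\setminus Q_r=Y$. Fix $m\ge1$ and a tuple $S_0$ of $m$ distinct interior points of $Q_r$. By \eqref{positive} and continuity, $S_0$ has a product neighbourhood such that $\Xi_V(SY,TY)\ne0$ for all $S,T$ in it. On this neighbourhood, \eqref{move} says that $H(S\cup Y)$ is almost everywhere independent of each coordinate of $S$. It is therefore almost everywhere constant there.

The space of unordered $m$-point subsets of an open cube is connected, also for $d=1$. Hence $H(S\cup Y)$ is almost everywhere a function of $\#S$ and $Y$. It follows that $H(Z\cup y)=H(Z\cup x)$ for almost all $x,y,Z$ as in \eqref{move}. The law of $X\cap V$ under $\PP^x$ is absolutely continuous with respect to $dZ$. So, for almost all $x,y\in Q_r$, we have $\Delta_x=\Delta_y$ $\PP^x$-almost surely on the event $X\cap(Q_R\setminus Q_r)\in\mathscr S_{r,R}$. Letting $R\to\infty$ and then $r\to\infty$ proves \eqref{inv}.

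\subsection{The cost is constant}
Translating \eqref{inv} by $-x$, we find that for almost every $y$
\[
\Delta(X)=e^{i\lambda\cdot y}\Delta(X-y)\qquad\PP^0\text{-almost surely}.
\]
Let $\varepsilon>0$. Take $G$ from the definition of quasilocality, and a local $G_0$ with $\PP^0(|\Delta-G_0|>\varepsilon)<\varepsilon$. Under $\PP^0$ the configuration $X-y$ has law $\PP^{-y}$. Hence, for almost all large $y$,
\[
\PP^0\bigl(|G_0(X)-e^{i\lambda\cdot y}G(X-y)|>2\varepsilon\bigr)<2\varepsilon .
\]
By Lemma \ref{mix}, for some such $y$,
\[
(\PP^0\otimes\PP)\bigl(|G_0(X)-e^{i\lambda\cdot y}G(X')|>2\varepsilon\bigr)<3\varepsilon .
\]
Fixing a suitable $X'$, we obtain a constant $a_\varepsilon$ with $\PP^0(|\Delta-a_\varepsilon|>3\varepsilon)<4\varepsilon$. Since $\varepsilon$ is arbitrary, $\Delta$ is almost surely constant. $\blacksquare$

\section{Proofs of Theorem \ref{livsic} and Corollaries \ref{cor-fin} and \ref{cor-ex}}

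\subsection{Proof of Theorem \ref{livsic}}
Let $F$ depend on $X\cap Q_\ell$, and put
\[
H(S)=\int\bigl(F(S-t)-F(\varnothing)\bigr)\,dt .
\]
For $R\ge r+2\ell$ every $Y$ is a shield. So $H$ is finitary, with $\lambda=0$ and $\Delta(X)=D_0H(X\cap Q_{2\ell})$.

We have $D_xI_{W_n}F=1_{W_n}(x)\Delta_x$ unless $x+Q_\ell$ meets $\partial W_n$. The exceptional points $x$ fill a volume $O(|W_n|^{1-1/d})$. The second moments of both sides under $\PP^x$ are uniformly bounded, by the bound $\varrho^m$ on correlation functions. Thus $(I_{W_n}F)$ has cost $\Delta$, and the integral in \eqref{cost} is $O(|W_n|^{1-1/d})$.

By \eqref{positive}, the equality $\Delta=a$ holds $\PP^0$-almost surely if and only if $D_xH(Z)=a$ for almost all $(x,Z)$. This is equivalent to $H(S)=a\,\#S$ for almost all $S$. Theorem \ref{main} now gives the equivalence of (1) and (2), and the volume order when they fail. Lemma \ref{poincare} gives \eqref{surface}.

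Assume (3). By \eqref{positive}, the decomposition holds for almost every finite configuration. The components of a coboundary satisfy $F_i(\varnothing)=0$ and
\[
\int_\R F_i(S-se_i)\,ds=G_i(\varnothing)-G_i(\varnothing)=0 .
\]
Hence (2) holds with $a=\int h$.

Assume (2). By M\"obius inversion,
\[
F(X)=\sum_{S\subset X,\ \#S<\infty}\Phi(S),\qquad\Phi(S)=\sum_{T\subset S}(-1)^{\#(S\setminus T)}F(T).
\]
Here $\Phi(S)=0$ unless $S\subset Q_\ell$, and $|\Phi(S)|\le C^{1+\#S}$. Put $h(x)=\Phi(\{x\})$. Condition (2) says that $\int h=a$ and that $\int\Phi(S-t)\,dt=0$ for almost all $S$ with $\#S\ge2$.

For $\#S\ge2$, let $b_i(S)$ be the $i$-th coordinate of the barycentre of $S$. Define $\Phi_0=\Phi$ and, for $1\le i\le d$,
\begin{align*}
\Phi_i(S)&=1_{[0,1]}(b_i(S))\int_\R\Phi_{i-1}(S-se_i)\,ds,\\
\Theta_i(S)&=\int_{-\infty}^0(\Phi_{i-1}-\Phi_i)(S-se_i)\,ds .
\end{align*}
Then $\Phi_d(S)=\prod_i1_{[0,1]}(b_i(S))\int\Phi(S-t)\,dt$ vanishes almost everywhere. The integral of $\Phi_{i-1}-\Phi_i$ over every line $\{S-se_i\}$ is zero. Therefore $\Phi_i$ and $\Theta_i$ vanish unless $S$ lies in a fixed cube, and they satisfy bounds of the form $C^{1+\#S}$. The functionals
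\[
F_i(X)=\sum_{S\subset X,\ \#S\ge2}(\Phi_{i-1}-\Phi_i)(S),\qquad G_i(X)=\sum_{S\subset X,\ \#S\ge2}\Theta_i(S)
\]
thus belong to $\mathscr L$ and satisfy the identity defining a local coboundary. Almost surely, $F=F(\varnothing)+N_h+\sum F_i$. If $a=0$, the construction applies to one-point sets as well, and absorbs $N_h$ into the coboundary. This proves (3). $\blacksquare$

\subsection{Proof of Corollary \ref{cor-fin}}
For $x\notin W_n$ we have $D_xH_n=0$. If $x+Q_R\subset W_n$, then $D_xH_n=\Delta_x$ whenever $(X-x)\cap(Q_R\setminus Q_1)\in\mathscr S_{1,R}$. The $\PP^x$-probability of this event does not depend on $x$ and tends to $1$ as $R\to\infty$. Fatou's lemma gives $\Delta\in L_p(\PP^0)$, and H\"older's inequality gives \eqref{cost}.

If $\Delta=a$ almost surely, then \eqref{positive} and \eqref{shield} give $D_xH(S\cup Y)=a$ for almost all $x\in Q_r$, $S\subset Q_r$ and $Y\in\mathscr S_{r,R}$. Adding the points of $S$ one at a time gives the stated identity. Otherwise part (1) of Theorem \ref{main} applies. $\blacksquare$

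\subsection{Proof of Corollary \ref{cor-ex}}
(1) Let $H(S)$ be the number of retained points of a finite set $S$. As in the proof of Theorem \ref{livsic}, $H$ is finitary, the statistic has the corresponding cost, and this cost is constant only if $H(S)=a\,\#S$ almost everywhere. One-point sets give $a\in\{0,1\}$, so in that case the rule retains all particles or none.

In the other two cases the costs are bounded. For (2), the points to which $x$ is strictly closer than their nearest neighbour subtend pairwise angles greater than $\pi/3$ at $x$, so their number is bounded in terms of $d$. We also use that, under $\PP$ and $\PP^x$, a bounded set $E$ contains no particle with probability at most $e^{1-\varrho|E|}$. This holds because the kernel has trace at least $\varrho|E|-1$ on $E$.

(2) Cover $\R^d$ by finitely many cones with vertex $0$, nonempty interior and angular diameter at most $\pi/6$. Let $\mathscr S_{r,R}$ consist of those $Y$ that have in each cone a point $y$ with $3r\sqrt d<|y|<R/3$. A point $z$ with $|z|>R/3$ is closer to the point $y$ of its cone than to $Q_r$. A point with $|z|\le R/3$ is closer to some other point of $Y$ than to the complement of $Q_R$. So each $Y\in\mathscr S_{r,R}$ is a shield, and $H$ is finitary.

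Let $r>2$ and let $R$ be large. The shields in which every point has a neighbour within distance $1$ form a set of positive measure. For these, and for $|x|,|x'|<r/4$,
\[
H(\{x,x'\}\cup Y)-H(Y)=2q(|x-x'|).
\]
For large $r$ this is not almost everywhere constant, and Corollary \ref{cor-fin} applies.

(3) Any $Y$ with points on both sides of $Q_r$ is a shield, so \eqref{cost} holds as in Corollary \ref{cor-fin}. The cost is $q(s)+q(t)-q(s+t)$, where $s,t$ are the distances from the origin to its two neighbours. If it equals $a$ almost surely, then by \eqref{positive} the function $q-a$ satisfies Cauchy's equation almost everywhere. Its essential range is then bounded and closed under addition, so $q=a$ almost everywhere. This was excluded, and Theorem \ref{main} applies. $\blacksquare$

\section{Multiplicative functionals: proof of Theorem \ref{mult}}

\subsection{Approximation by local functionals}
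Put $F=\Psi_{1+f}$, $f_n=f1_{Q_n}$, $F_n=\Psi_{1+f_n}$ and $v=2|f|+|f|^2$. We have
\[
|F-F_n|^2\le\bigl(\Psi_{1+|f|}-\Psi_{1+|f_n|}\bigr)^2\le\Psi_{1+v}-\Psi_{1+v1_{Q_n}} .
\]
Expand the products and use the bound $\varrho^m$ on correlation functions. Under $\PP$ and under every $\PP^y$, the $L_2$-norms of $F$ and $F_n$ are at most $M=\exp(\frac\varrho2\int v)$, and the $L_2$-norm of $F-F_n$ is at most
\[
\delta_n=\Bigl(e^{\varrho\int v}-e^{\varrho\int_{Q_n}v}\Bigr)^{1/2}\to0 .
\]
Under all these measures, the $L_2$-norm of $f(x)F-f_n(x)F_n$ is thus at most
\[
g_n(x)=M|f(x)-f_n(x)|+\delta_n|f(x)|,\qquad\|g_n\|_1\to0 .
\]

Note that $D_xF_n=f_n(x)F_n$. Let $w$ be bounded and compactly supported. Apply Lemma \ref{poincare} and the inequalities of Minkowski and Young to $\int w(t)(F_m-F_n)(X-t)\,dt$, and let $m\to\infty$. This gives
\begin{equation}\label{unif}
\Var\int w(t)(F-F_n)(X-t)\,dt\le\varrho\,\|g_n\|_1^2\,\|w\|_2^2 .
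\end{equation}

The covariance of $F_n(X-t)$ and $F_n(X)$ is integrable in $t$, by Lemma \ref{det} and the bound $\int\|1_\Lambda K1_{\Lambda+t}\|_{HS}^2\,dt\le\varrho|\Lambda|^2$. So $F_n$ has a bounded continuous spectral density $s_{f_n}$, and
\[
s_{f_n}(\lambda)=\lim_{m\to\infty}\frac1{|W_m|}\Var\int_{W_m}e^{i\lambda\cdot t}F_n(X-t)\,dt .
\]
By \eqref{unif}, the functions $s_{f_n}^{1/2}$ form a Cauchy sequence in the uniform norm. The limit $s_f=\lim s_{f_n}$ is bounded and continuous, and satisfies \eqref{spec}. Also by \eqref{unif}, the local functionals
\[
H_n=\int_{W_n}e^{i\lambda\cdot t}F_n(X-t)\,dt
\]
satisfy $\Var H_n/|W_n|\to s_f(\lambda)$.

This sequence has cost
\begin{equation}\label{multcost}
\Delta(X)=\int e^{-i\lambda\cdot t}f(t)F(X+t)\,dt .
\end{equation}
Indeed, $D_xH_n(X)=\int_{W_n}e^{i\lambda\cdot t}f_n(x-t)F_n(X-t)\,dt$. So the square root of the integral in \eqref{cost} is at most
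\[
\|g_n\|_1|W_n|^{1/2}+M\int|f(t)|\,\|1_{W_n+t}-1_{W_n}\|_2\,dt=o(|W_n|^{1/2}).
\]
Replacing $f,F$ by $f_n,F_n$ in \eqref{multcost} gives a local functional within distance $\|g_n\|_1$ of $\Delta$, in $L_2(\PP)$ and in every $L_2(\PP^y)$. Hence $\Delta$ is quasilocal, and Theorem \ref{main} applies.

\subsection{The zero set of the spectral density}
Let $O=\{\hat f\ne0\}$, an open set, and let $\mathcal Z=\{s_f=0\}$. We have $\Delta(X)=\sum_{S}\Phi(S)$, where $S$ runs over finite subsets of $X$, the series converges absolutely in $L_1(\PP^0)$, and
\[
\Phi(z_1,\dots,z_m)=\int e^{-i\lambda\cdot t}f(t)\prod_{j=1}^mf(z_j+t)\,dt .
\]
The Fourier transform of this integrable function is
\[
\hat f(\lambda-\xi_1-\dots-\xi_m)\prod_{j=1}^m\hat f(\xi_j).
\]
If $\lambda$ is not a sum of one or more elements of $O$, these transforms vanish for all $m\ge0$. Then $\Delta=0$, and $\lambda\in\mathcal Z$ by Theorem \ref{main}.

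Conversely, let $\lambda\in\mathcal Z$. By Theorem \ref{main}, $\Delta=a$ holds $\PP^0$-almost surely, with $a=0$ if $\lambda\ne0$. By Lemma \ref{analytic} and translation invariance, $\PP^y\ll\PP^0$ for almost all $y$, so $\Delta=a$ under these measures too. Let $|y|\to\infty$. Lemma \ref{mix} and the uniform local approximation of $\Delta$ show that $\Delta=a$ holds $\PP$-almost surely. Computing the mean and variance of \eqref{multcost} under $\PP$, we get
\[
\hat f(\lambda)\,\E F=a,\qquad\int|\hat f(\lambda-\xi)|^2s_f(\xi)\,d\xi=0 .
\]
Since $\E F\ne0$ and $s_f$ is continuous, we conclude that
\[
\mathcal Z\cap O\subset\{0\},\qquad\mathcal Z-O\subset\mathcal Z .
\]

Suppose that a sum $\lambda_1+\dots+\lambda_m$ of elements of $O$ lies in $\mathcal Z$. The second inclusion gives $\lambda_1\in\mathcal Z$, and the first gives $\lambda_1=0$. Then $-O\subset\mathcal Z$ and $O$ is a neighbourhood of $0$, which contradicts the first inclusion. This identifies $\{s_f>0\}$.

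If $f$ is real and nonzero, then $O=-O$ is nonempty. So $O+O$ is a neighbourhood of $0$, and the semigroup is $\R^d$. On the line, the semigroup generated by an open set contains $0$ exactly when the set meets both open half-lines. $\blacksquare$

\medskip
\textbf{Question.} For the sine process, does Theorem \ref{main} remain true for every cost $\Delta\in L_2(\PP^0)$, without quasilocality?

\section{Proofs of Lemmas \ref{poincare} and \ref{det}}\label{sec-aux}

\subsection{Proof of Lemma \ref{poincare}}
The right side equals $\E\sum_{x\in X}|F(X)-F(X\setminus x)|^2$, and we may assume that it is finite.

First consider a projection $\Pi$ of finite rank $m$ on a $\sigma$-finite measure space. Its particles have joint density $|\chi|^2$, where $\chi(x_1,\dots,x_m)$ is the normalized determinant of an orthonormal basis of the range. Let $\Pi_i$ denote $\Pi$ acting in the variable $x_i$. On antisymmetric functions, $\Pi_1\cdots\Pi_m$ is the projection onto $\chi$. Since $1-\prod\Pi_i\le\sum(1-\Pi_i)$, we have
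\[
\Var F=\|F\chi\|^2-|\langle F\chi,\chi\rangle|^2\le\sum_{i=1}^m\|(1-\Pi_i)F\chi\|^2 .
\]
The operator $1-\Pi_i$ annihilates $F(X\setminus x_i)\chi$. So the $i$-th term is at most $\|(F(X)-F(X\setminus x_i))\chi\|^2$, and the inequality holds for $\Pi$.

Now let $F$ depend on $X\cap V$. Let $\kappa_j<1$ and $\phi_j$ be the eigenvalues and orthonormal eigenfunctions of $K_V$. Let $\PP_m$ be the determinantal measure obtained by keeping the first $m$ of them. It is the restriction to $V$ of the projection process on $V\sqcup\{1,\dots,m\}$ with orthonormal basis $\sqrt{\kappa_j}\,\phi_j\oplus\sqrt{1-\kappa_j}\,1_{\{j\}}$. Hence the inequality holds for $\PP_m$.

Put $p_m=\prod_{j>m}(1-\kappa_j)$, so that $p_m\to1$. The formula for the local density shows that $p_m\PP_m$ increases to the law of $X\cap V$. Write the variance as $\frac12\iint|F(X)-F(X')|^2$ and pass to the limit by monotone convergence. $\blacksquare$

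\subsection{Proof of Lemma \ref{det}}
Put $\gamma=\varrho|\Lambda|$ and $M=1_\Lambda K1_{\Lambda'}$; we may assume that $M\ne0$. On $L_2(\Lambda)\oplus L_2(\Lambda')$ consider
\[
T_z=\begin{pmatrix}K_\Lambda&zM\\zM^*&K_{\Lambda'}\end{pmatrix}\begin{pmatrix}B&0\\0&B'\end{pmatrix},\qquad g(z)=\det(1+T_z).
\]
We must bound $g(1)-g(0)$. The function $g$ is entire, and conjugation by $1\oplus(-1)$ shows that it is even.

The trace of $T_z$ does not depend on $z$ and is at most $2b\gamma$ in absolute value. Each of $K_\Lambda,K_{\Lambda'},M$ has squared Hilbert--Schmidt norm at most $\gamma$. Hence $R=\gamma^{1/2}/\|M\|_{HS}$ is at least $1$, and $\|T_z\|^2_{HS}\le4b^2\gamma$ for $|z|\le R$. Carleman's inequality
\[
|\det(1+T)\,e^{-\tr T}|\le\exp\bigl(\tfrac12\|T\|_{HS}^2\bigr)
\]
(see \cite{Simon}) gives $|g|\le C_0=\exp(2b\gamma+2b^2\gamma)$ on this disc. Since $g-g(0)$ vanishes to second order at the origin, the Schwarz lemma yields
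\[
|g(1)-g(0)|\le2C_0R^{-2}=2C_0\gamma^{-1}\|M\|_{HS}^2 .\qquad\blacksquare
\]

\end{document}
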